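# Sparse Convolution with an ℓ∞/ℓp Guarantee, and Limits on Its Noise Tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A,B\in\mathbb R^n$ have at most $s$ non-zero entries each and Euclidean norm at most $1$. We want the large entries of $A\star B$ when the other entries are small but not zero. For every fixed $p\ge2$, we give a randomized algorithm that approximates every entry within $O(k^{-1/p}\|(A\star B)_{-k}\|_p+\varepsilon)$ in time $\widetilde O(s+k+\varepsilon^{-p-6})$. CountSketch gives the case $p=2$. Suppose that $k$ entries have magnitude at least $s^{-\alpha}$ and the rest at most $s^{-\alpha-\gamma}$. Then time $\widetilde O(s+k)$ suffices when $\alpha<1/7$ and $\gamma\ge\alpha^2/(1-7\alpha)$, whereas the $\ell_2$ guarantee needs $\gamma\ge\alpha$.

We prove two conditional limits, both for scaled $0/1$ vectors and $k\le1$. Under randomized SETH, for all $\alpha\in(0,1)$ and $\delta>0$, some $\gamma>0$ rules out time $O(s^{1+\alpha-\delta})$. This matches random sampling. For $\alpha\le1/5$, an almost-linear algorithm for any $\gamma<\alpha^2$ would beat meet-in-the-middle for a list recovery problem over large fields.

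## 1 Introduction

Convolution is a basic step in signal processing, string matching and additive problems such as 3SUM. The Fast Fourier Transform (FFT) computes $A\star B$ in $O(n\log n)$ time. If the inputs and the output are sparse, time near-linear in their sparsity is enough [CH02, N20, BFN21].

Li, Song and Zhang [LSZ23] asked what happens when the output is only approximately sparse. In their setting, $k$ entries are at least $c_1=\Omega(1)$ and all others are at most $c_2=o(n^{-2})$. We ask how close $c_2$ can come to $c_1$. The answer depends on the size of $c_1$ relative to the inputs, so we normalize.

**Assumption 1.1** (Approximately sparse convolution). The vectors $A,B\in\mathbb R^n$ have at most $s$ non-zero entries each, and $\|A\|_2,\|B\|_2\le1$. At most $k$ entries of $A\star B$ have magnitude above $c_2$, and each of them has magnitude at least $c_1$. We write $c_1=s^{-\alpha}$ and $c_2=s^{-\alpha-\gamma}$.

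The main example is a pair of sets of size $s$, with indicator vectors divided by $\sqrt s$. A large entry is then a sum with at least $s^{1-\alpha}$ representations.

Two methods are known. Sampling pairs, or hashing modulo a prime, takes time $\widetilde O(s/c_1)=\widetilde O(s^{1+\alpha})$ and makes no use of the gap. CountSketch controls the error by the $\ell_2$ norm of the small entries. In time $\widetilde O(s+k)$ it gives error $O(\sqrt{c_2})$, so it needs $\gamma\ge\alpha$. For general vectors, sketches with an $\ell_p$ guarantee for $p>2$ must be polynomially large [BJKS04]. We show that convolutions escape this obstacle.

Our results are the following.

- **An algorithm** (Theorem 4.4). For every fixed $p\ge2$, we get an $\ell_\infty/\ell_p$ guarantee with additive error $O(\varepsilon)$ in time $\widetilde O(s+k+\varepsilon^{-p-6})$. Under Assumption 1.1, this gives time $\widetilde O(s+k)$ for $\alpha<1/7$ and $\gamma\ge\alpha^2/(1-7\alpha)$. It improves on CountSketch for $\alpha<1/8$. At $\alpha=0.01$, the required gap exponent drops from $0.01$ to below $0.00011$.
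- **A tight bound for small gaps** (Theorem 5.1). Under the randomized Strong Exponential Time Hypothesis (SETH), the optimal exponent tends to $1+\alpha$ as $\gamma\to0$. This holds for every $\alpha\in(0,1)$, even with a single large entry.
- **Evidence for the threshold $\alpha^2$** (Theorem 6.3). For $\alpha\le1/5$, an almost-linear algorithm with $\gamma<\alpha^2$ would beat meet-in-the-middle for list recovery. If that is impossible, the threshold is $(1+O(\alpha))\alpha^2$. This last assumption is not a standard one, and we do not derive it from SETH.

The algorithm splits a hashed copy of $A\star B$ into two parts. One part has small $\ell_2$ norm and is handled by a sparse Fourier transform. The other is close to a trigonometric polynomial with $\widetilde O(\varepsilon^{-O(1)})$ terms. We can afford to expand its $(p/2)$-th power, and an $\ell_2$ guarantee for that power is an $\ell_p$ guarantee for the polynomial.

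**Roadmap.** Section 2 reviews earlier work. Section 3 gives definitions, informal statements and standard tools. Section 4 contains the algorithm. Sections 5 and 6 contain the two lower bounds, and Section 7 concludes.

## 2 Related Work

**Sparse convolution.** Exact output-sensitive algorithms appear in [CH02, N20, BFN21, JX24]. For sets, Fischer, Jin and Xu [FJX25] approximate popular sums deterministically. Fischer, Kirkpatrick and Nakos [FKN26] adapt CountSketch [CCF02] to convolution using roots of unity. They estimate all representation counts with variance $\sigma^2$ in time $\widetilde O(|A|+|B|+|A||B|/\sigma)$, which is $\widetilde O(s/c_1)$ in our notation. Their bound is optimal because the output can be that large. We treat the case of a small output. For matrix products, robust algorithms with the $\ell_\infty/\ell_2$ guarantee are given in [BFN26].

**Outlier correlations and Fourier methods.** Raising correlations to a power to separate outliers from noise is due to Valiant [V15]; see also [KKK18], and [AHIK13] for shifts of random strings. These works use fast matrix multiplication, which we do not need. Splitting off the large spectrum is standard in additive combinatorics [G05], as is sparsifying a function by sampling its Fourier coefficients [BS92, CŁS13]. Our sparse Fourier tools follow [GGIMS02, HIKP12, IKP14].

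**Hardness.** The 3SUM hypothesis, long the usual source of hardness for such problems, has been refuted [AV26]. SETH-hardness of approximate maximum inner product is due to [ARW17, R18, C18]. Embedding those instances directly in a convolution gives only $c_1^{-2}=s^{2\alpha}$, which says nothing for $\alpha\le1/2$. We adapt Rubinstein's protocol [R18], based on algebraic geometry codes, so that its verifier reads only a few linear forms of the whole assignment. Verifiers with linear queries also appear in [BHIRW24].

## 3 Preliminary

**Notations.** Indices start at $0$, and vectors are given by their non-zero entries. We write $C=A\star B$. The vector $x_{-k}$ is $x$ with its $k$ largest entries in magnitude set to zero. Under the norm and sparsity bounds of Assumption 1.1,
$$\|A\|_1,\|B\|_1\le\sqrt s,\qquad \|C\|_1\le s.$$
For sets, $r_{A+B}(z)$ is the number of pairs $(x,y)\in A\times B$ with $x+y=z$.

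Let $e(u)=\exp(2\pi\mathbf iu)$, and let $\|u\|_{\mathbb T}$ be the distance from $u$ to the nearest integer. On $\mathbb Z_N$ we put $\widehat x(\xi)=\sum_zx_ze(-z\xi/N)$, so $\|\widehat x\|_2^2=N\|x\|_2^2$.

In Sections 3 and 4, $U=n/\varepsilon$. The notation $\widetilde O$ hides a power of $\log U$ that may depend on $p$. High probability means $1-U^{-c}$ for any desired constant $c$. We describe the algorithm with exact complex arithmetic. For fixed $p$, all magnitudes and error tolerances are polynomial in $U$, so $O(\log U)$-bit fixed-point numbers suffice.

**Definition 3.1** (Soft count). For $\theta>0$, let $\mu_p(x,\theta)=\sum_z\min\{1,|x_z|/\theta\}^p$.

**Definition 3.2** (The problem $\mathsf{Heavy}(\alpha,\gamma)$). The input is $s$ and two sets $A,B$ of at most $s$ integers in $[0,s^2)$. It is promised that at most one $z$ has $r_{A+B}(z)>s^{1-\alpha-\gamma}$, and that such a $z$ has $r_{A+B}(z)\ge s^{1-\alpha}$. The task is to output this $z$ or to report that there is none.

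After scaling by $1/\sqrt s$, this is Assumption 1.1 with $k=1$. Our main results are as follows.

**Theorem 3.3** (Informal version of Theorem 4.4). Fix $p\ge2$. For $s$-sparse $A,B$ of norm at most $1$, a randomized algorithm finds $D$ with $\|C-D\|_\infty=O(k^{-1/p}\|C_{-k}\|_p+\varepsilon)$ in time $\widetilde O(s+k+\varepsilon^{-p-6})$.

**Theorem 3.4** (Informal version of Theorem 5.1). Under randomized SETH, for $\alpha\in(0,1)$ and $\delta>0$, there is $\gamma>0$ such that $\mathsf{Heavy}(\alpha,\gamma)$ has no $O(s^{1+\alpha-\delta})$-time algorithm.

**Theorem 3.5** (Informal version of Theorem 6.3). Let $\alpha\le1/5$ and $\gamma<\alpha^2$. An $s^{1+o(1)}$-time algorithm for $\mathsf{Heavy}(\alpha,\gamma)$ would beat meet-in-the-middle for the list recovery problem of Definition 6.1.

The remaining lemmas of this section are standard. We include proofs because we need these exact forms.

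**Lemma 3.6.** The soft count is non-increasing in $p$ and in $\theta$. Moreover,
$$\mu_p(x,\theta)\le k+\|x_{-k}\|_p^p/\theta^p\quad(k\ge0),\qquad \mu_p(x+y,\theta+\theta')\le\mu_p(x,\theta)+\mu_p(y,\theta').$$

*Proof.* The last bound follows from $|x_z+y_z|/(\theta+\theta')\le\max\{|x_z|/\theta,\ |y_z|/\theta'\}$. The other claims hold term by term. ∎

**Lemma 3.7** (Hashing modulo a prime). Let $N$ be a random prime in $[N_0,2N_0]$. Two distinct integers in $[0,2n)$ are congruent modulo $N$ with probability $O(\log(2n)/N_0)$.

*Proof.* Their difference has at most $\log(2n)/\log N_0$ prime divisors in this range. The range contains $\Omega(N_0/\log N_0)$ primes. ∎

**Lemma 3.8** (Fourier values on a progression [DR93]). Let $a\in\mathbb C^{\mathbb Z_N}$ be $s$-sparse. For any constant $c$, the values $\widehat a(\xi_0+\sigma t)$, $0\le t<M$, can be computed within $U^{-c}\|a\|_1$ in time $\widetilde O(s+M)$.

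*Proof.* Write $x\sigma/N=(u_x+\rho_x)/M$, with $u_x$ an integer and $|\rho_x|\le1/2$. Then
$$\widehat a(\xi_0+\sigma t)=\sum_{l\ge0}\frac{(-2\pi\mathbf i\,t/M)^l}{l!}\sum_xa_x\,e(-x\xi_0/N)\,\rho_x^l\,e(-tu_x/M).$$
The first $O(\log U)$ values of $l$ suffice, and each takes one FFT of length $M$. ∎

For an integer $P\ge2$, let $\Omega_P=\{0\}\cup\{2^i:0\le i\le\lceil\log_2P\rceil\}$.

**Lemma 3.9** (From buckets to coordinates). Let $x\in\mathbb C^P$ with $P\le U^{O(1)}$. Suppose that a randomized *round* produces

- a map $h$ from indices to buckets and non-zero weights $w(z)$, both computable in time $\widetilde O(1)$;
- a table $Y_\omega$ on the buckets for each $\omega\in\Omega_P$, given by its non-zero entries.

Suppose that for each fixed $z$, with probability at least $3/4$,
$$\big|Y_\omega(h(z))/w(z)-x_z\,e(\omega z/P)\big|\le\theta\quad\text{for all }\omega\in\Omega_P.\tag{1}$$
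Then $O(\log U)$ independent rounds give $y$ with $\|x-y\|_\infty\le2\theta$ with high probability. The extra time is near-linear in the size of the tables, and $\theta$ need not be known.

*Proof.* By Hoeffding's inequality and a union bound, every $z$ satisfies (1) in a majority of the rounds.

Let $b=\lceil\log_2P\rceil$. For every round and every bucket in which all tables are non-zero, put $\psi_i=\arg(Y_{2^i}/Y_0)/2\pi$. Set $u_b=\psi_b$. For $i=b-1,\dots,0$, let $u_i$ be the solution of $2u_i\equiv u_{i+1}\pmod1$ nearest to $\psi_i$. Round $Pu_0$ to get a candidate index modulo $P$.

Suppose that $|x_z|>2\theta$ and (1) holds. In bucket $h(z)$, the argument of each table entry is off by less than $\pi/6$. Hence $\|\psi_i-2^iz/P\|_{\mathbb T}<1/6$. We claim that $\|u_i-2^iz/P\|_{\mathbb T}<2^{i-b}/6$. By downward induction, one of the two solutions satisfies this bound. It lies at distance less than $1/12+1/6=1/4$ from $\psi_i$, so it is the one chosen. Thus $z$ is a candidate.

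For each candidate $z$, let $y_z$ be the median of $Y_0(h(z))/w(z)$ over the rounds, taken separately in the real and imaginary parts. Its error is at most $\sqrt2\theta$. Set all other entries of $y$ to zero. ∎

**Lemma 3.10** (Sparse Fourier transform). Let $N\le U^{O(1)}$ be prime, $x\in\mathbb C^{\mathbb Z_N}$, $\kappa\ge1$, and $\|x\|_1/\theta_0\le U^{O(1)}$. Given $\kappa$ and $\theta_0$, an algorithm reads $\widehat x$ within error $\theta_0/100$ on $\widetilde O(1)$ progressions of length $\widetilde O(\kappa)$, and runs in time $\widetilde O(\kappa)$. For any fixed $\theta\ge\theta_0$ with $\mu_2(x,\theta)\le\kappa$, its output $y$ satisfies $\|x-y\|_\infty\le\theta$ with high probability.

*Proof.* Let $M=2^{12}\lceil\kappa\rceil|\Omega_N|$. Choose $r=O(\log U)$ with $2^{-r}\|x\|_1\le\theta_0/100$, and put
$$G(u)=\Big(\frac1M\sum_{t<M}e(tu)\Big)^r=\sum_{t<rM}g_t\,e(tu).$$
The $g_t$ are non-negative and sum to $1$, so $|G|\le1$. Also $|G(u)|\ge1/2$ if $\|u\|_{\mathbb T}\le1/(16rM)$, and $|G(u)|\le2^{-r}$ if $\|u\|_{\mathbb T}\ge1/M$.

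In one round, choose $\sigma\in\mathbb Z_N\setminus\{0\}$ and $\tau\in\mathbb Z_N$ uniformly and independently. The buckets are $8rM$ equally spaced points $u$ of $\mathbb R/\mathbb Z$. By FFT, compute
$$Y_\omega(u)=\sum_tg_t\,\widehat x(\tau-\omega+\sigma t)\,e(tu)=\sum_{z'}x_{z'}\,e\big((\omega-\tau)z'/N\big)\,G(u-\sigma z'/N).$$
Let $h(z)$ be the bucket nearest to $\sigma z/N$, and let $w(z)=e(-\tau z/N)\,G(h(z)-\sigma z/N)$. Then $|w(z)|\ge1/2$.

Fix $z$. Call $z'\ne z$ *close* if $\|\sigma(z-z')/N\|_{\mathbb T}<2/M$. This has probability at most $8/M$. The errors in $Y_\omega(h(z))$ come from three sources.

- The indices that are not close contribute at most $\theta/100$. So do the reading errors.
- At most $\kappa$ entries have magnitude at least $\theta$. One of them is close with probability at most $8\kappa/M$.
- The remaining entries have total squared magnitude at most $\kappa\theta^2$. By orthogonality in $\tau$, the contribution of the close ones has second moment at most $8\kappa\theta^2/M$. It exceeds $\theta/8$ for some $\omega$ with probability at most $512\kappa|\Omega_N|/M\le1/8$.

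So with probability at least $3/4$ the total error is at most $\theta/4$, and (1) holds with $\theta/2$ in place of $\theta$. Apply Lemma 3.9. ∎

Applying Lemmas 3.8 and 3.10 to $\widehat C=\widehat A\widehat B$, modulo a prime larger than $2n$, gives the known $\ell_\infty/\ell_2$ guarantee.

## 4 Approximate sparse convolution with an ℓ∞/ℓp guarantee

Until Theorem 4.4, let $p=2j$ with $j$ odd, and let $\varepsilon\in(0,1)$. Put $N_0=\lceil Ks\varepsilon^{-2}\log(2n)\rceil$. The constant $K$ is large enough that the probability in Lemma 3.7 is at most $\varepsilon^2/(100s)$. Throughout, $N$ is a prime in $[N_0,2N_0]$. We cannot afford to write down a vector of length $N$.

The first lemma separates a part with few frequencies from a part with small norm.

**Lemma 4.1** (Splitting). Let $a,b\in\mathbb C^{\mathbb Z_N}$ be $s$-sparse with $\|a\|_2,\|b\|_2\le2$, and let $c$ be their cyclic convolution. In time $\widetilde O(s+\varepsilon^{-4})$ we can list the non-zero Fourier coefficients of a vector $\Phi$ such that, with high probability,
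$$\|\widehat\Phi\|_1\le4N,\qquad\|c-\Phi\|_2\le8\varepsilon\sqrt s.$$

*Proof.* Let $\lambda=\varepsilon\sqrt s$. We have $\mu_2(\widehat a,\lambda)\le4N/\lambda^2=\widetilde O(\varepsilon^{-4})$. The Fourier transform of $\widehat a$ is $u\mapsto Na_{-u}$, which we can look up in a dictionary. So Lemma 3.10 gives $y$ with $\|\widehat a-y\|_\infty\le\lambda$.

Reduce the modulus of each entry of $y$ by $\lambda$, stopping at zero, and call the result $a'$. Then $|a'|\le|\widehat a|$ and $|\widehat a-a'|\le2\lambda$ pointwise. Define $b'$ in the same way, and put $\widehat\Phi=a'b'$.

By Cauchy–Schwarz, $\|\widehat\Phi\|_1\le\|\widehat a\|_2\|\widehat b\|_2\le4N$. Also
$$\|\widehat c-\widehat\Phi\|_2\le\|(\widehat a-a')\widehat b\|_2+\|a'(\widehat b-b')\|_2\le8\lambda\sqrt N.$$
Parseval's identity completes the proof. ∎

The second lemma recovers $\Phi$ with an $\ell_p$ guarantee. It is the only non-linear step applied to the output values.

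**Lemma 4.2** (Powering). Suppose that we are given $\kappa\ge s$ and a list of the $\widetilde O(\varepsilon^{-4})$ non-zero Fourier coefficients of $\Phi$, with $\|\widehat\Phi\|_1\le4N$. In time $\widetilde O(\kappa+\varepsilon^{-p-2})$ we can compute $y$ with the following property. For any fixed $\theta\ge\varepsilon$ with $\mu_p(\Phi,\theta)\le\kappa$, we have $\|\Phi-y\|_\infty\le7\theta$ with high probability.

*Proof.* We may assume $\Phi\ne0$. Let $\rho=\varepsilon(s/N)^{1/p}\le\varepsilon$. Draw $L=O(\rho^{-2}\log U)$ independent frequencies $\xi_l$ with probabilities proportional to $|\widehat\Phi(\xi)|$, and put
$$\Psi_z=\frac1L\sum_{l=1}^L\frac{\|\widehat\Phi\|_1}{N}\cdot\frac{\widehat\Phi(\xi_l)}{|\widehat\Phi(\xi_l)|}\,e(\xi_lz/N).$$
Each summand has mean $\Phi_z$ and modulus at most $4$. By Hoeffding's inequality, $\|\Psi-\Phi\|_\infty\le\rho$ with high probability. Then $\mu_p(\Psi-\Phi,\theta)\le N(\rho/\varepsilon)^p=s$, and Lemma 3.6 gives $\mu_p(\Psi,2\theta)\le2\kappa$.

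Let $f$ be the real part of $\Psi$. It is a combination of at most $2L$ characters. We expand its pointwise power $f^j$ into characters and store the coefficients in a dictionary. This takes time
$$\widetilde O\big((2L)^j\big)=\widetilde O(\rho^{-p})=\widetilde O(\varepsilon^{-p}N/s)=\widetilde O(\varepsilon^{-p-2}).$$
Since $p=2j$,
$$\mu_2\big(f^j,(2\theta)^j\big)=\mu_p(f,2\theta)\le2\kappa.$$
So Lemma 3.10, with $\theta_0=\varepsilon^j$, recovers $f^j$ within $(2\theta)^j$.

Take real parts and then real $j$-th roots. For odd $j$ and real $u,u'$, we have $|u^{1/j}-u'^{1/j}|\le2|u-u'|^{1/j}$. Hence we obtain $f$ within $4\theta$. Treat the imaginary part of $\Psi$ in the same way. The total error is at most $4\sqrt2\,\theta+\rho\le7\theta$. ∎

**Algorithm 1** (Approximate sparse convolution). The input is $A,B,s,k,\varepsilon$. Let $P=2n$.

1. Perform $O(\log U)$ independent rounds. In each round:
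   1. Choose a random prime $N\in[N_0,2N_0]$. Put $h(z)=z\bmod N$ and $w(z)=1$.
   2. For each $\omega\in\Omega_P$:
      - Form $a_u=\sum_{x\equiv u\ (N)}A_x\,e(\omega x/P)$, and form $b$ from $B$ in the same way. Let $c$ denote their cyclic convolution.
      - Compute $\Phi$ by Lemma 4.1.
      - Estimate $E=c-\Phi$ by Lemma 3.10 with $\kappa=64s$ and $\theta_0=\varepsilon$. Read $\widehat E=\widehat a\widehat b-\widehat\Phi$ using Lemma 3.8.
      - Estimate $\Phi$ by Lemma 4.2 with $\kappa=2k+81s$.
      - Let $Y_\omega$ be the sum of the two estimates.
2. Combine the rounds by Lemma 3.9, and return the real part $D$ of the result.

**Lemma 4.3** (One round). Let $\theta\ge\varepsilon$ satisfy $\mu_p(C,\theta)\le2k$. For each fixed $z$, with probability at least $3/4$,
$$|Y_\omega(z\bmod N)-C_z\,e(\omega z/P)|\le16\theta\quad\text{for all }\omega\in\Omega_P.$$

*Proof.* For a vector $V$, let $\operatorname{col}(V)$ be the sum of $|V_x||V_y|$ over ordered pairs $x\ne y$ with $x\equiv y\pmod N$. Its expectation is at most $\varepsilon^2\|V\|_1^2/(100s)$. By Markov's inequality, with probability at least $0.97$,
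$$\operatorname{col}(A),\operatorname{col}(B)\le3,\qquad\operatorname{col}(C)\le\varepsilon^2s,\qquad\sum_{y\ne z,\ y\equiv z}|C_y|\le\varepsilon.\tag{2}$$
These events do not involve $\omega$. Assume that they hold and that all subroutines succeed.

Fix $\omega$. By (2), $\|a\|_2,\|b\|_2\le2$, so Lemma 4.1 applies. Modulation commutes with convolution, so
$$c_u=\sum_{y\equiv u}C_y\,e(\omega y/P).$$
Write $c=c'+c''$, where $c'_u$ is a term of largest modulus in this sum. Then $\mu_p(c',\theta)\le\mu_p(C,\theta)\le2k$.

Let $m_1\ge m_2\ge\cdots$ be the moduli of the terms in one residue class. Since $m_i^2\le m_1m_i$,
$$\Big(\sum_{i\ge2}m_i\Big)^2\le\sum_{i\ne l}m_im_l.$$
Summing over the classes gives $\|c''\|_2^2\le\operatorname{col}(C)\le\varepsilon^2s$.

By Lemma 4.1, $\|E\|_2\le8\varepsilon\sqrt s$. Thus $\mu_2(E,\varepsilon)\le64s$, and $E$ is estimated within $\varepsilon$. Next, $\Phi=c'+(c''-E)$ with $\|c''-E\|_2\le9\varepsilon\sqrt s$. Lemma 3.6 gives
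$$\mu_p(\Phi,2\theta)\le\mu_p(c',\theta)+\mu_2(c''-E,\varepsilon)\le2k+81s.$$
So Lemma 4.2 estimates $\Phi$ within $14\theta$, and $\|Y_\omega-c\|_\infty\le15\theta$. By the last bound in (2), $c_{z\bmod N}$ is within $\varepsilon$ of $C_z\,e(\omega z/P)$. ∎

**Theorem 4.4** (Formal version of Theorem 3.3). Fix a real $p\ge2$. Let $A,B\in\mathbb R^n$ be $s$-sparse with $\|A\|_2,\|B\|_2\le1$. Given $k\ge1$ and $\varepsilon\in(0,1)$, a randomized algorithm runs in time $\widetilde O(s+k+\varepsilon^{-p-6})$ and outputs $D$ such that, with high probability,
$$\|A\star B-D\|_\infty\le32\big(k^{-1/p}\|(A\star B)_{-k}\|_p+\varepsilon\big).$$
If $p$ is an integer with $p\equiv2\pmod4$, the time is $\widetilde O(s+k+\varepsilon^{-p-2})$.

*Proof.* Let $\theta=k^{-1/p}\|C_{-k}\|_p+\varepsilon$. Let $p'$ be the least integer with $p'\ge p$ and $p'\equiv2\pmod4$, so $p'<p+4$. By Lemma 3.6, $\mu_{p'}(C,\theta)\le\mu_p(C,\theta)\le2k$. Run Algorithm 1 with $p'$. Lemmas 4.3 and 3.9 give error at most $32\theta$.

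Each subroutine is called $\widetilde O(1)$ times. Splitting costs $\widetilde O(s+\varepsilon^{-4})$, estimating $E$ costs $\widetilde O(s)$, and powering costs $\widetilde O(s+k+\varepsilon^{-p'-2})$. The tables have size $\widetilde O(s+k)$. ∎

**Corollary 4.5.** Fix $0<\alpha<1/7$ and $\gamma\ge\alpha^2/(1-7\alpha)$. Under Assumption 1.1, with high probability and in time $\widetilde O(s+k)$, we can find exactly the indices of the large entries, and their values within $o(c_1)$ as $s\to\infty$.

*Proof.* Let $p$ be the least integer with $p>1+\alpha/\gamma$ and $p\equiv2\pmod4$. Apply Theorem 4.4 with $k+s$ in place of $k$ and with $\varepsilon=c_1/\log s$. We have
$$\|C_{-(k+s)}\|_p^p\le c_2^{p-1}\|C\|_1\le c_2^{p-1}s.$$
So the error is $O(c_2^{1-1/p}+\varepsilon)$. This is $o(c_1)$, because $(\alpha+\gamma)/p<\gamma$. Keep the entries of $D$ of magnitude at least $c_1/2$.

Finally, $p\le5+\alpha/\gamma$ gives $(p+2)\alpha\le7\alpha+\alpha^2/\gamma\le1$. Hence $\varepsilon^{-p-2}=\widetilde O(s)$. ∎

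The next consequence needs no promise on the noise. Replacing $B$ by a reflection of itself, it approximates the largest overlap of two sets under translation.

**Corollary 4.6.** Fix $0<\alpha\le1/8$ and put $\gamma=\alpha^2/(1-7\alpha)$. Let $A,B\subseteq[0,n)$ have size at most $s$, and suppose that some $z$ has $r_{A+B}(z)\ge s^{1-\alpha}$. With high probability, in time $\widetilde O(s)$ we can find $z'$ with $r_{A+B}(z')\ge s^{1-\alpha-\gamma}$.

*Proof.* Scale both indicator vectors by $1/\sqrt s$, and put $c_2=4s^{-\alpha-\gamma}$. If at most $s$ entries of $C$ exceed $c_2$, the computation in Corollary 4.5 gives error $o(s^{-\alpha})$. The largest entry of $D$ then has true value at least $c_2$, for large $s$.

Otherwise, the sum of a random pair has value above $c_2$ with probability at least $c_2$. So one of $\widetilde O(1/c_2)$ random sums does.

Generate the candidates from both cases. For each candidate $z'$, sampling $\widetilde O(1/c_2)$ elements of $A$ distinguishes $C_{z'}\ge c_2$ from $C_{z'}\le c_2/4$. Since $\gamma\le\alpha$, these tests cost $\widetilde O(c_2^{-2})\le\widetilde O(\sqrt s)$. ∎

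## 5 Hardness for small gaps

Sampling $\widetilde O(s^{1+\alpha})$ pairs solves $\mathsf{Heavy}(\alpha,\gamma)$ for every $\gamma>0$. We show that this is optimal as $\gamma\to0$. SETH is assumed against bounded-error randomized algorithms.

**Theorem 5.1** (Formal version of Theorem 3.4). Assume SETH. For all $\alpha\in(0,1)$ and $\delta>0$, there is $\gamma>0$ such that no bounded-error randomized algorithm solves $\mathsf{Heavy}(\alpha,\gamma)$ in time $O(s^{1+\alpha-\delta})$. This holds even for deciding whether the heavy sum exists, and even if $A,B\subseteq[0,n)$ with $n=O(s^{1+\alpha})$.

So the dense FFT is also optimal on these instances. The theorem further shows that the exponent of $1/\varepsilon$ in Theorem 4.4 cannot be bounded independently of $p$. Otherwise the proof of Corollary 4.5 would give near-linear time for some fixed $\alpha>0$ and all $\gamma>0$.

We use two published results. The first combines isolation [CIKP08] with sparsification [IPZ01].

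**Lemma 5.2.** Assume SETH. For every $\delta'>0$ there are $w,c$ for which the following problem has no bounded-error $O(2^{(1-\delta')v})$-time algorithm: decide satisfiability of a $w$-CNF with $v$ variables, at most $cv$ clauses and at most one satisfying assignment.

The second describes the one-point codes on the Garcia–Stichtenoth tower, whose $i$-th level has genus at most $q^i$.

**Lemma 5.3** ([GS96, SAKSD01]). Fix a prime $q\ge7$, and let $\mathbb F=\mathbb F_{q^2}$. For every $i\ge1$, there are a set $\mathcal P$ of size $(q-1)q^i$ and nested subspaces $\mathcal L(a)\subseteq\mathbb F^{\mathcal P}$, $0\le a<|\mathcal P|$, such that:

- $\mathcal L(0)$ contains the constants, and $a+1-q^i\le\dim\mathcal L(a)\le a+1$;
- pointwise products satisfy $\mathcal L(a)\,\mathcal L(a')\subseteq\mathcal L(a+a')$ when $a+a'<|\mathcal P|$;
- a non-zero element of $\mathcal L(a)$ has at most $a$ zeros;
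- bases can be computed in time polynomial in $|\mathcal P|$.

We first turn a formula into a small family of linear systems over a search space of size close to $2^v$. Intervals below are intervals of integers.

**Lemma 5.4** (Affine tests). Fix $w,c$ and $\zeta>0$. There are a prime $q$ and $\beta>0$ with the following property. Given a formula as in Lemma 5.2, a randomized algorithm constructs in time $2^{\zeta v}\operatorname{poly}(v)$:

- integer boxes $X,Z$ and $Y=Z-X$, with $|X|=2^v$ and $|X+Y|\le2^{(1+2\zeta)v}$;
- $L\le2^{\zeta v}$ systems $M_\ell z\equiv g_\ell\pmod q$, where each $M_\ell z\bmod q$ takes at most $2^{\zeta v}$ values.

Put $\Lambda=2^{\lfloor\beta v\rfloor}$. If the formula is satisfiable, one point $z^*\in Z$ satisfies exactly $\Lambda$ systems. With probability $1-o(1)$, every other point of $X+Y$ satisfies at most $v$ systems. For an unsatisfiable formula, this bound holds for all points of $X+Y$.

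*Proof.* **Digits.** Let $b=\lceil2/\zeta\rceil$ and $Q=2^b$. We may assume $b\mid v$, after adding a few variables fixed by unit clauses. Group the variables into $d=v/b$ digits in $[0,Q)$. We let digits range over the larger interval $I=[-Q+1,2Q-2]$.

Impose one constraint per digit, saying that it lies in $[0,Q)$. Impose one constraint per clause, saying that the digits involved lie in $[0,Q)$ and satisfy the clause. There are at most $(c+1)v$ constraints. The indicator that a constraint is violated is one of a constant number $\tau$ of functions $I^w\to\{0,1\}$. Over $\mathbb F_q$ with $q\ge3Q$, each such function is a polynomial of degree at most $\Delta=3Qw$.

**Parameters.** For a constant $\varrho>0$, let $T_0=\lceil16\Delta(c+1)/\varrho\rceil+\tau+4\Delta+7$, and choose a prime $q\in(T_0,2T_0]$. Since $q=O(1/\varrho)$, we can fix $\varrho$ so small that $6\Delta\varrho\log_2q\le\zeta$. Choose $i$ with $q^i\le\varrho v<q^{i+1}$, take $\mathcal P$ from Lemma 5.3, and put
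$$m=\big\lfloor\min\{\varrho v,\ |\mathcal P|/(4\Delta)\}\big\rfloor.$$
Then $m\ge q^i$ and $m\ge\varrho v/(16\Delta)$.

Split the constraints into $T$ batches of size $m$, each using a single polynomial $P_t$. Repeat constraints to fill incomplete batches. We can do this with $T\le(c+1)v/m+\tau<q$.

**Encoding.** We have $\dim\mathcal L(2m)\ge m$. So linear algebra gives a set $H\subseteq\mathcal P$ of size $m$ and a linear map $\operatorname{Enc}:\mathbb F^H\to\mathcal L(2m)$ with $\operatorname{Enc}(y)|_H=y$. Index each batch by $H$. For $\sigma\in I^d$, let $y_{t,l}(\sigma)\in\mathbb F_q^H$ list the $l$-th arguments of the constraints in batch $t$. Define
$$h_\sigma=\sum_{t=1}^TP_t\big(\operatorname{Enc}y_{t,1}(\sigma),\dots,\operatorname{Enc}y_{t,w}(\sigma)\big)\in\mathcal L(2\Delta m).$$
At $x\in H$, the value $h_\sigma(x)$ counts the violated constraints with index $x$. Since $T<q$, we have $h_\sigma|_H=0$ exactly when $\sigma$ encodes a satisfying assignment.

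Let $\mathcal V=\{h\in\mathcal L(2\Delta m):h|_H=0\}$. Its dimension $d'$ over $\mathbb F_q$ is at most $6\Delta m$, so $q^{d'}\le2^{\zeta v}$. Identify $\mathcal V$ with $[0,q)^{d'}$ through a basis. Put
$$X=[0,Q)^d\times\{0\}^{d'},\qquad Z=[0,Q)^d\times[0,q)^{d'}.$$
Then $X+Y=I^d\times[0,q)^{d'}$, which has at most $3^d2^vq^{d'}\le2^{(1+2\zeta)v}$ points.

**Tests.** Say that $z=(\sigma,h)$ *passes* at $x\in\mathcal P$ if $h(x)=h_\sigma(x)$. If $\sigma^*$ encodes the satisfying assignment, then $z^*=(\sigma^*,h_{\sigma^*})$ passes everywhere. For every other $z\in X+Y$, we have $h\ne h_\sigma$. So $z$ passes at no more than $2\Delta m\le|\mathcal P|/2$ points.

Passing at $x$ depends only on $h(x)$ and on the values $\operatorname{Enc}y_{t,l}(\sigma)(x)$. These amount to at most $R=2(qw+1)$ linear forms in $z$ over $\mathbb F_q$.

Choose $\beta>0$ with $\beta(1+R\log_2q)\le\zeta$, and put $r=\lfloor\beta v\rfloor$. Draw $\Lambda=2^r$ independent uniform tuples from $\mathcal P^r$. Each tuple reads at most $rR$ forms. For every assignment of values to these forms that passes at all $r$ points, output the system prescribing those values. This gives at most $2^rq^{rR}\le2^{\zeta v}$ systems.

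A point satisfies one system for each tuple that it passes, and no others. A point $z\ne z^*$ passes a tuple with probability at most $2^{-r}$. It therefore passes $v$ or more tuples with probability at most $\binom\Lambda v2^{-rv}\le1/v!$. A union bound over $2^{O(v)}$ points finishes the proof. ∎

The next lemma packs many sumsets into one.

**Lemma 5.5** (Tagging). Let $A_1,\dots,A_L$ lie in one integer box and $B_1,\dots,B_L$ in another. Suppose that the sum of the boxes has $V$ points. We can write down sets $A,B\subseteq[0,9VL^3)$, of sizes $\sum|A_\ell|$ and $\sum|B_\ell|$, whose non-zero representation counts are those among
$$\sum_\ell r_{A_\ell+B_\ell}(z)\qquad\text{and}\qquad r_{A_\ell+B_{\ell'}}(z)\quad(\ell\ne\ell').$$
Each count occurs at its own integer, from which $z$ can be read off.

*Proof.* Append the coordinates $(\ell,\ell^2)$ to $A_\ell$, and $(L-\ell,L^2-\ell^2)$ to $B_\ell$. The pair $(\ell-\ell',\ell^2-\ell'^2)$ is zero if $\ell=\ell'$, and otherwise it determines $\ell$ and $\ell'$. Translate both boxes to the origin. Write all points in mixed radix, using the side lengths of the sum box, $2L+1$ and $2L^2+1$. No carries occur. ∎

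**Proof of Theorem 5.1.** We may assume $\delta\le\alpha$. Take $w,c$ from Lemma 5.2 with $\delta'=\delta/4$. Apply Lemma 5.4 with $\zeta=\delta/30$, and set
$$\gamma=\tfrac12\min\{\beta,1-\alpha\},\quad s=\big\lceil2^{(1+5\zeta)v/(1+\alpha)}\big\rceil,\quad t=s^{1-\alpha},\quad a=\lfloor s2^{-\zeta v}\rfloor,\quad\pi_0=\frac{2t}{\Lambda a}.$$
For large $v$, we have $2^{v/2}\le s\le2^v$ and $\pi_0\le4\cdot2^{\zeta v}s^{-\alpha}\le1$.

**Construction.** For each system $\ell$, inspect $s$ points of $X$. By pigeonhole, $a$ of them have the same value $f_\ell$ of $M_\ell x\bmod q$. Let $A_\ell$ consist of these $a$ points.

Independently for each $\ell$, sample every point of $Y$ with probability $\pi_0$. Let $B_\ell$ consist of the sampled points with $M_\ell y\equiv g_\ell-f_\ell$. Apply Lemma 5.5.

**Sizes.** We have $|A|=La\le s$. The expected total number of sampled points is
$$L\pi_0|Y|\le4\cdot2^{(1+4\zeta)v}s^{-\alpha}\le4\cdot2^{-\zeta v}s.$$
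So with probability $1-o(1)$ at most $s$ points are sampled, and we abort otherwise. Skipping over unsampled points with geometric random variables, we spend time $\operatorname{poly}(v)$ per sampled point and per system. The universe has size at most $9\cdot2^{(1+5\zeta)v}\le9s^{1+\alpha}$.

**Counts.** Let $x\in A_\ell$. Then $z-x\in B_\ell$ exactly when $z$ satisfies system $\ell$, the point $z-x$ lies in $Y$, and that point was sampled for $\ell$. Every count in Lemma 5.5 is thus a sum of independent indicators.

- For $z^*$, all the points $z^*-x$ lie in $Y$. The count $\sum_\ell r_{A_\ell+B_\ell}(z^*)$ has mean $\Lambda a\pi_0=2t$.
- For any other $z$, this count has mean at most $va\pi_0=2vt/\Lambda$.
- For $\ell\ne\ell'$, the count $r_{A_\ell+B_{\ell'}}(z)$ has mean at most $a\pi_0=2t/\Lambda$.

Put $\nu=ts^{-\gamma}$. Since $s^\gamma\le2^{\beta v/2}$, we have $\nu\ge6\cdot2vt/\Lambda$ for large $v$. By Chernoff's bound, each count of the last two kinds exceeds $\nu$ with probability at most $2^{-\nu}$. There are $2^{O(v)}$ such counts, and $\nu\ge s^{(1-\alpha)/2}=2^{\Omega(v)}$. Also, the count at $z^*$ is at least $t$ with probability $1-o(1)$.

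So with probability $1-o(1)$ we obtain an instance of $\mathsf{Heavy}(\alpha,\gamma)$ that has a heavy sum exactly when the formula is satisfiable.

**Time.** The construction takes time $2^{\zeta v}s\operatorname{poly}(v)$. An $O(s^{1+\alpha-\delta})$-time algorithm would then decide the formula in time
$$2^{\zeta v}s^{1+\alpha-\delta}\operatorname{poly}(v)\le2^{(1-\delta/2+6\zeta)v}\operatorname{poly}(v)=O\big(2^{(1-\delta/4)v}\big).$$
This contradicts Lemma 5.2. ∎

## 6 The quadratic threshold and list recovery

The gap $\gamma$ in Theorem 5.1 depends on the clause width supplied by SETH, so it is not explicit. We now give a reduction with explicit parameters. In this section $d$ and $\eta$ are constants and $q\to\infty$.

**Definition 6.1** (List recovery, $\mathsf{LR}(d,\eta)$). The input is a prime $q$, linear forms $\varphi_1,\dots,\varphi_m$ on $\mathbb F_q^d$ with $m=\lceil q^\eta\rceil$, and lists $S_i\subseteq\mathbb F_q$ of size at most $q^{1-\eta}$. It is promised that:

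- any $\lfloor d/2\rfloor$ of the forms are linearly independent;
- one point $z^*$ satisfies all the constraints $\varphi_i(z)\in S_i$;
- every other point satisfies at most $\log q$ of them.

The task is to find $z^*$.

For $0<\eta<1$, random forms and random lists around a planted $z^*$ meet the promise with probability $1-o(1)$, by a union bound. The best exponent we know for large $d$ comes from the standard meet-in-the-middle algorithm.

**Lemma 6.2.** For $0<\eta<1$, $\mathsf{LR}(d,\eta)$ can be solved in expected time $O\big(q^{d(1-\eta)/(1+\eta)+2}\big)$.

*Proof.* Let $h=\lceil d/(1+\eta)\rceil$. Pick $2h$ distinct constraints at random and split them into two halves. For each half, list the at most $q^{(1-\eta)h}$ allowed vectors of values.

Two such vectors come from a common point exactly when they respect the linear dependencies among the forms. This is an equality between a linear function of the first vector and a linear function of the second. So sorting lets us list all points that satisfy the $2h$ constraints.

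Their expected number is at most $1+q^d(\log q/m)^{2h}\le q^{d(1-\eta)/(1+\eta)+o(1)}$. Check each of them against all $m$ constraints. ∎

**Theorem 6.3** (Formal version of Theorem 3.5). Let $0<\alpha\le1/5$ and $\gamma>0$. Suppose that $\mathsf{Heavy}(\alpha,\gamma)$ has a randomized $s^{1+o(1)}$-time algorithm. Let $0<\eta\le1/3$ satisfy $2\eta/(1-\eta)>\gamma/\alpha$. Then for all sufficiently large $d$, $\mathsf{LR}(d,\eta)$ has a randomized algorithm with running time $O(q^{d/(1+\alpha)+3})$.

In particular, if $\gamma<\alpha^2$, then for some $\eta$ this is faster than the bound of Lemma 6.2 by a factor $q^{\Omega(d)}$.

*Proof.* Let $j$ be the largest integer with $x:=(1-\eta)j<\alpha d/(1+\alpha)$. Then $x\ge\alpha d/(1+\alpha)-1$ and $2j<d/2$.

**Construction.** Split the $m$ constraints into two halves. A label $\ell=(J,J')$ consists of $j$ constraints $J$ from the first half and $j$ constraints $J'$ from the second. There are $L=\Theta(q^{2\eta j})$ labels. In $\mathbb F_q^d$, define
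$$A_\ell=\{u:\ \varphi_i(u)\in S_i\text{ for }i\in J,\ \ \varphi_i(u)=0\text{ for }i\in J'\},$$
$$B_\ell=\{u:\ \varphi_i(u)=0\text{ for }i\in J,\ \ \varphi_i(u)\in S_i\text{ for }i\in J'\}.$$
Any $2j$ forms are independent, so each set has at most $q^{x+d-2j}$ points. The total size is $O(q^{d-x})$, and linear algebra lists the sets in time near-linear in this bound.

**Counts.** Let $\ell=(J,J')$ and $\tilde\ell=(\tilde J,\tilde J')$. If $u\in A_\ell$ and $z-u\in B_{\tilde\ell}$, then $\varphi_i(u)=0$ for $i\in J'$, and $\varphi_i(u)=\varphi_i(z)$ for $i\in\tilde J$. These are $2j$ independent conditions. Hence
$$r_{A_\ell+B_{\tilde\ell}}(z)\le q^{d-2j}.$$
For $\tilde\ell=\ell$, equality holds if $z$ satisfies all constraints in $J\cup J'$, and the count is zero otherwise. Therefore $\sum_\ell r_{A_\ell+B_\ell}(z)$ equals $Lq^{d-2j}$ at $z^*$. At every other point it is at most $\nu:=(\log q)^{2j}q^{d-2j}$.

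**Passing to integers.** Split $[0,q)$ into two intervals of at most $(q+1)/2$ points. This splits $[0,q)^d$ into $2^d$ boxes. In the sum of two such boxes, distinct points are distinct modulo $q$.

For each of the $4^d$ pairs of boxes, restrict the $A_\ell$ to the first box and the $B_\ell$ to the second, and apply Lemma 5.5. For some pair, the lift of $z^*$ has count at least
$$t:=4^{-d}Lq^{d-2j}=\Theta(q^{d-2x}),$$
while every other count is at most $\nu$.

**Parameters.** Put $s=\lfloor t^{1/(1-\alpha)}\rfloor=\Theta(q^E)$, where $E=(d-2x)/(1-\alpha)$. The bounds on $x$ give
$$d-x<E\le\frac d{1+\alpha}+\frac52.$$
So both sets have size at most $s$ for large $q$. The universe has size $O(q^dL^3)=O(q^{3d/2})$, which is below $s^2$ because $E>5d/6$.

Finally, $t/\nu=q^{2\eta j-o(1)}$. For large $d$, the hypothesis on $\eta$ gives
$$2\eta j\ge\frac{2\eta}{1-\eta}\Big(\frac{\alpha d}{1+\alpha}-1\Big)>\gamma\Big(\frac d{1+\alpha}+\frac52\Big)\ge\gamma E.$$
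Hence $\nu\le s^{1-\alpha-\gamma}$, and this pair of boxes yields an instance of $\mathsf{Heavy}(\alpha,\gamma)$.

Run the assumed algorithm on all $4^d$ instances with a time limit, and check each answer against the constraints. This finds $z^*$ in time $s^{1+o(1)}=O(q^{d/(1+\alpha)+3})$.

If $\gamma<\alpha^2$, choose $\eta$ with $\gamma/\alpha<2\eta/(1-\eta)<\alpha$. Then $1/(1+\alpha)<(1-\eta)/(1+\eta)$, which proves the last claim. ∎

## 7 Conclusion

Convolutions of sparse vectors of norm at most $1$ admit an $\ell_\infty/\ell_p$ guarantee for every fixed $p\ge2$. The price is an additive error $O(\varepsilon)$ and an additive term $\widetilde O(\varepsilon^{-p-6})$ in the running time. For large entries of size $s^{-\alpha}$ with $\alpha<1/7$, a gap exponent of $\alpha^2/(1-7\alpha)$ allows near-linear time. Under SETH, the optimal time exponent tends to $1+\alpha$ as the gap exponent tends to zero. For $\alpha\le1/5$, almost-linear time with a gap exponent below $\alpha^2$ requires beating meet-in-the-middle for list recovery.

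Two questions remain open. We do not know how to derive an explicit threshold from SETH alone. We also do not know the threshold for larger $\alpha$, where our bound no longer improves on CountSketch.
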